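# A Universal Center for Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Principal Component Analysis (RPCA) should center the data at the mean of the non-outliers, which are not known in advance. We determine when the center can be chosen first. Given $n>(r+2)k$ points, one center, computable in polynomial time, serves every choice of $k$ outliers and every subspace of rank $r$. It increases the error by a factor of at most $(n-k)/(n-(r+2)k)$. The threshold and the factor are both optimal in every dimension. With an outlier fraction of $r^{-1+\delta}$, centering first is NP-hard within any factor.

## 1 Introduction

Outlier based RPCA discards $k$ of $n$ points in $\mathbb R^m$ and fits an affine subspace of dimension $r$ to the rest. The problem is hard even to approximate (Fomin et al. 2019). Its centering step is circular, because the center depends on the outliers and the outliers depend on the center.

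Some algorithms, such as those of Xu, Caramanis, and Sanghavi (2010) and Shah et al. (2018), are run on data that was centered once. With the mean or the geometric median as the center, a single outlier can make their error ratio infinite. He, Wan, and Schweitzer (2020) avoid choosing a center by a bias trick. They append a large constant coordinate to each point and solve an uncentered problem of rank $r+1$. This leaves open whether initial centering must fail, or whether the usual centers are the wrong ones.

Robust mean estimators do not settle the question. Efficient ones, such as that of Diakonikolas et al. (2017), have error proportional to the largest standard deviation, which can dwarf the PCA residual. Lugosi and Mendelson (2020) obtain direction dependent accuracy under a moment equivalence assumption. Chen and Cherapanamjeri (2023) use Helly's theorem to find a center that is accurate in every direction when the outlier fraction is $O(1/m)$. Neither of these last two papers gives an efficient algorithm.

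Other work discards extra points. Hardt and Moitra (2013) and Bhaskara and Kumar (2018) seek one good subspace. Closer to us are leverage reweighting (Cohen et al. 2015), spectral spanners (Indyk et al. 2020), and robust coresets (In et al. 2025), which control all subspaces at once. The last of these set aside $\tilde O(rk/\epsilon)$ points and lose a factor of $1+\epsilon$. Thus the order of magnitude $rk$ has appeared before.

We prove that a total weight of $(r+2)k$ can be discarded once, with no loss in error on any affine subspace of dimension $r$. The case $k=1$, $r=m-1$ follows from the theorem of Kiefer and Wolfowitz (1960). The mean of what remains is an optimal initial center. A variant has the dimension free accuracy of modern robust estimators, with the largest eigenvalue replaced by the $(r+1)$st in the directions of small variance. We also show that the dependence on $r$ cannot be avoided by any deterministic polynomial time method unless P = NP.

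## 2 The Universal Center

Let $x_1,\dots,x_n\in\mathbb R^m$, $0\le r<m$, and $1\le k<n$. A *flat* is an affine subspace. For a flat $F$, let $d_i(F)$ be its distance from $x_i$. Let $E_k(F)$ be the sum of the $n-k$ smallest values $d_i(F)^2$. Centered RPCA minimizes $E_k$ over flats of dimension $r$.

For weights $w\in[0,1]^n$ put $E^w(F)=\sum_i w_id_i(F)^2$. The weights *discard* the amount $\sum_i(1-w_i)$. They are *universal* if

$$E^w(F)\le E_k(F)\quad\text{for every flat }F\text{ with }\dim F\le r. \tag{1}$$

On the right side each flat chooses its own outliers. On the left side the choice is made once.

For a symmetric matrix $H$ of size $m+1$, let $H^\circ$ be its top left $m\times m$ block. Define the convex cone

$$K_r=\{H\succeq0:\ (m-r)H^\circ\preceq \operatorname{tr}(H^\circ)I\}.$$

A *test* is a list $N_1,\dots,N_n\in K_r$ such that $N_i\preceq H$ for all $i$, where $H=\frac1k\sum_iN_i$. It is a relaxation of a flat together with its outliers. A similar relaxation is used for sparse PCA by d'Aspremont, Bach, and El Ghaoui (2008).

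The procedure is as follows.

1. Append the bias $1$ to each point: $y_i=(x_i^T,1)^T$.
2. Among $u\in[0,1]^n$ with $\sum_iu_i\le(r+2)k$, minimize the convex function
$$G(u)=\max_{\text{tests with }\operatorname{tr}H\le1}\ \sum_i y_i^T(N_i-u_iH)y_i .$$
3. Set $w_i=1-u_i$.
4. If $n>(r+2)k$, set $c=\sum_iw_ix_i/\sum_iw_i$.
5. Run any uncentered RPCA algorithm on the points $x_i-c$, with the same $r$ and $k$.

As usual for semidefinite programs, Step 2 is solved to a tolerance $\eta$, in time polynomial in the input length and $\log(1/\eta)$. Inequalities about a flat $F$ then hold up to an additive $\eta(1+\operatorname{dist}(0,F)^2)$, and inequalities about the center hold up to $\eta$. All existence statements below are exact.

## 3 Correctness of the Universal Center

The lower bounds in Theorems 1 and 2 are established in Section 4. Everything else is proved in the Appendix.

**Theorem 1.** Every data set has universal weights that discard at most $(r+2)k$. Steps 1–3 compute them in polynomial time. For all $m>r$ and $n\ge(r+2)k$, there is a data set on which no smaller amount suffices.

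In particular, the error of ordinary weighted PCA is a lower bound on the optimal RPCA error. The theorem extends to other losses, and to outlier counts that vary with the rank.

**Corollary.**

(a) Let $\phi$ be nondecreasing, with $\phi(0)=0$ and $\phi(d)/d^2$ nonincreasing. Universal weights also satisfy (1) with $\phi(d_i)$ in place of $d_i^2$. This includes unsquared distances and the Huber and Tukey losses.

(b) Let $n>k_0\ge\dots\ge k_r\ge1$. There are weights that discard at most $2k_0+k_1+\dots+k_r$ and satisfy $E^w(F)\le E_{k_j}(F)$ for every flat of dimension $j\le r$.

For a set $J$ of $n-k$ points, let $\mu_J$ be its mean and $C_J$ its covariance matrix. For an $m\times r$ matrix $V$ with orthonormal columns, the reconstruction error around a center $c$ is

$$E(J,V,c)=\sum_{i\in J}\|(I-VV^T)(x_i-c)\|^2 .$$

It is minimized by $c=\mu_J$.

**Theorem 2.** If $n>(r+2)k$, the center of Step 4 satisfies

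$$E(J,V,c)\le\frac{n-k}{n-(r+2)k}\,E(J,V,\mu_J)\quad\text{for all }J\text{ and }V.$$

For all such $n$ and all $m>r$, there is a data set on which no center has a smaller factor. If $n\le(r+2)k$, there is a data set on which no center has a finite factor.

Therefore an uncentered algorithm with approximation ratio $\alpha$ becomes a centered algorithm with ratio $\alpha(n-k)/(n-(r+2)k)$. The rank and the number of outliers are unchanged.

The reconstruction error sums over $m-r$ directions. The next theorem controls each direction separately. Eigenvalues are listed in decreasing order.

**Theorem 3.** Let $\Lambda=(n-k)\min_J\lambda_{r+1}(C_J)$. Without knowing $\Lambda$, one can compute in polynomial time weights that discard at most $(r+2)k$ and satisfy

$$E^w(F)\le3E_k(F)+6\Lambda\quad\text{for every hyperplane }F. \tag{2}$$

If $n>(r+2)k$, their weighted mean $c$ satisfies, for every $J$ and every unit vector $v$,

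$$\big(v^T(c-\mu_J)\big)^2\le\frac{2kn}{(n-(r+2)k)^2}\Big((r+5)\,v^TC_Jv+6\lambda_{r+1}(C_J)\Big).$$

Suppose $n\ge2(r+2)k$. For $r=0$ this gives the known squared error $O(\lambda_1k/n)$. For general $r$, the squared error orthogonal to the principal subspace is $O((r+1)\lambda_{r+1}k/n)$. It depends neither on $m$ nor on the top $r$ eigenvalues.

Fractional weights and numerical tolerance can both be removed from Theorem 1 by discarding twice as much.

**Theorem 4.** Given $r$, an exact deterministic polynomial time algorithm orders the points so that, for every $k$, deleting the first $2(r+2)k$ points gives universal weights. If $n>2(r+2)k$, the mean of the rest satisfies the inequality of Theorem 2 with the factor $(n-k)/(n-2(r+2)k)$.

One could ask less of a center, namely that it serve only an optimal solution. Such a center always exists, but beyond the threshold it soon becomes hard to find.

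**Theorem 5.** Fix $\delta>0$, and consider rational inputs with $n\ge r+2$ and $k\le r^\delta$. Unless P = NP, no deterministic polynomial time algorithm outputs a rational point that lies on an $r$-dimensional flat with $E_k=0$ whenever such a flat exists.

These inputs have $k/n\le r^{-1+\delta}$, and on them initial centering has no finite guarantee. The theorem concerns algorithms that always succeed. A random data point lies on a given such flat with probability at least $1-k/n$.

## 4 Examples

The following examples are computed exactly.

**The usual centers fail.** Let $r=k=1$ and let $n\ge5$ be odd. Put one point at $(0,1)$ and split the others equally between $(-1,0)$ and $(1,0)$. The horizontal axis is the only line with $E_k=0$. The mean has height $1/n$, and the geometric median has height $((n-1)^2-1)^{-1/2}$. Both give an infinite error ratio. The universal center lies on the axis.

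**The amount $(r+2)k$ is necessary.** Put at least $k$ points at each of $r+2$ affinely independent locations. Apply (1) to the flat through all locations but one. It shows that weight at least $k$ must be discarded at the omitted location. This holds for each location, which proves the lower bound in Theorem 1.

**The threshold is necessary.** If $n\le(r+2)k$, put at most $k$ points at each of these locations. Each of the $r+2$ flats above contains at least $n-k$ points. A center with a finite factor must lie on all of them, but they have no common point.

**The factor is optimal.** Let $n>(r+2)k$. Put $k$ points at each of $e_1,\dots,e_{r+1}$, and the rest at the origin. Any $r$ of these vectors span a subspace containing $n-k$ points. A finite factor therefore forces $c=0$.

Now let $J$ omit $k$ copies of the origin, and let $V$ span the differences $e_i-e_j$. All the $e_i$ have the same residual $z\ne0$. With $q=(r+1)k$,

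$$E(J,V,0)=q\|z\|^2,\qquad E(J,V,\mu_J)=q\Big(1-\frac q{n-k}\Big)\|z\|^2 .$$

The ratio is exactly the factor in Theorem 2. Chen and Cherapanamjeri (2023) also use simplex configurations as hard examples.

## Appendix: correctness of the universal center

Besides the minimax theorem, we use three published results.

**Theorem (Grötschel, Lovász, and Schrijver 1988).** Suppose a convex body has a polynomial time membership test and given inner and outer balls. A convex function that can be evaluated to any accuracy in polynomial time can be minimized over the body to accuracy $\eta$, in time polynomial in the encoding length and $\log(1/\eta)$.

**Theorem (Borcea, Brändén, and Liggett 2009).** Choose a subset of fixed size from a finite family of vectors, with probability proportional to its Gram determinant. Then any two increasing events that depend on disjoint parts of the family are nonpositively correlated.

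**Theorem (Frank and Tardos 1987).** Given $a\in\mathbb Q^\ell$ and an integer $M$, one can compute in polynomial time an integer vector $a'$ of encoding length polynomial in $\ell$ and $\log M$, such that $a^Tz$ and $a'^Tz$ have the same sign for all integer $z$ with $\|z\|_1\le M$.

### Notation

Let $s=(r+2)k$, and let $U$ be the set of $u\in[0,1]^n$ with $\sum_iu_i\le s$. If a flat $F$ passes through $p$, and $P$ projects onto its normal space, put

$$H_F=\begin{pmatrix}P&-Pp\\-p^TP&p^TPp\end{pmatrix}.$$

Then $y_i^TH_Fy_i=d_i(F)^2$, and $H_F\in K_r$ whenever $\dim F\le r$. The cones $K_r$ increase with $r$, and $K_{m-1}$ contains all positive semidefinite matrices.

**Definition.** For $H,N\succeq0$, let $\theta_H(N)$ be the least $\theta\ge0$ with $N\preceq\theta H$. It is homogeneous and subadditive in $N$.

**Lemma 1.** If $M_1,\dots,M_p\in K_r$ and $\sum_lM_l\preceq H$, then $\sum_l\theta_H(M_l)\le r+2$.

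**Proof:** Lowering $H$ can only raise $\theta_H$, so assume $H=\sum_lM_l$. We may also assume $H\succ0$. Indeed, we can append $\epsilon I\in K_r$ to the list, and $\theta_{H+\epsilon I}$ increases to $\theta_H$ as $\epsilon\to0$.

Let $A=H^\circ$, and let $a$ be the top $m$ entries of the last column of $H$. Replace every matrix $M$ by $T^TMT$, where

$$T=\begin{pmatrix}I&-A^{-1}a\\0&1\end{pmatrix}.$$

This preserves the top left blocks and the values of $\theta$. It turns $H$ into a block diagonal matrix with blocks $A$ and $\beta>0$.

Let $B_l$ and $\nu_l$ be the diagonal blocks of $M_l$. The largest eigenvalue of a positive semidefinite matrix is at most the sum of the largest eigenvalues of its two diagonal blocks. Applied to $H^{-1/2}M_lH^{-1/2}$, this gives

$$\theta_H(M_l)\le\lambda_1(A^{-1/2}B_lA^{-1/2})+\nu_l/\beta .$$

The terms $\nu_l/\beta$ sum to $1$.

Scale all matrices so that $\operatorname{tr}A=m-r$, and put $t_l=\operatorname{tr}B_l/(m-r)$. Then $B_l\preceq t_lI$ and $\sum_lt_l=1$. Hence $A\preceq I$ and $A^{-1}-I\succeq0$. It follows that

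$$\begin{aligned}\lambda_1(A^{-1/2}B_lA^{-1/2})&=\lambda_1\big(B_l+B_l^{1/2}(A^{-1}-I)B_l^{1/2}\big)\\&\le t_l+\operatorname{tr}\big(B_l(A^{-1}-I)\big).\end{aligned}$$

These bounds sum to $1+\operatorname{tr}(I-A)=1+r$. ∎

### Proof of Theorem 1

Fix a test and set $u_i=\theta_H(N_i)\le1$. Lemma 1, applied to the matrices $N_i/k$, gives $\sum_iu_i\le s$. Thus $u\in U$, and

$$\sum_iy_i^T(N_i-u_iH)y_i\le0. \tag{3}$$

The left side is affine in $u$ and linear in the test. Both $U$ and the set of tests with $\operatorname{tr}H\le1$ are compact and convex. By the minimax theorem, a single $u\in U$ satisfies (3) for all these tests. By scaling, it satisfies (3) for all tests.

Given a flat $F$ with $\dim F\le r$, let $S$ index its $k$ farthest points. Take $N_i=H_F$ for $i\in S$ and $N_i=0$ otherwise. This is a test with $H=H_F$, and (3) reads

$$\sum_{i\in S}d_i(F)^2\le\sum_iu_id_i(F)^2 .$$

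Subtracting both sides from $\sum_id_i(F)^2$ gives (1).

It remains to bound the running time. The tests with $\operatorname{tr}H\le1$ form a bounded set defined by linear matrix inequalities. The point $N_i=kI/(2n(m+1))$ satisfies them with an inverse polynomial margin. (For $r=0$, work in the subspace where each $N_i^\circ$ is a multiple of $I$.)

The theorem of Grötschel, Lovász, and Schrijver therefore lets us evaluate $G$, and then minimize it over $U$. Since $G$ is Lipschitz, an output slightly outside $U$ can be clipped and rescaled. A value $G(u)\le\eta/m$ gives the stated tolerance, because $\operatorname{tr}H_F\le m+\operatorname{dist}(0,F)^2$. ∎

### Proof of the Corollary

(a) With $S$ as above, (1) is equivalent to

$$\sum_{i\in S}w_id_i^2\le\sum_{i\notin S}(1-w_i)d_i^2 .$$

Let $t=\max_{i\notin S}d_i$. If $t=0$, then $w_i=0$ whenever $d_i>0$, and the claim follows. Otherwise put $\gamma=\phi(t)/t^2$. We have $\phi(d_i)\le\gamma d_i^2$ on $S$ and $\phi(d_i)\ge\gamma d_i^2$ outside $S$. So the inequality also holds for $\phi$.

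(b) Use tests made of matrices $N_{j,i}\in K_j$, with $H=\sum_{j,i}N_{j,i}/k_j$ and $N_i=\sum_jN_{j,i}\preceq H$. Put $D_j=\sum_i\theta_H(N_{j,i}/k_j)$. Lemma 1 gives $D_0+\dots+D_j\le j+2$. With $k_{r+1}=0$, summation by parts gives

$$\sum_i\theta_H(N_i)\le\sum_jk_jD_j\le\sum_j(k_j-k_{j+1})(j+2)=2k_0+k_1+\dots+k_r .$$

The minimax argument is unchanged. A flat of dimension $j$ with its $k_j$ farthest points gives a test that uses only the matrices $N_{j,i}$. ∎

### Proof of Theorem 2

The upper bound is the following lemma with $W=n-s$.

**Lemma 2.** Let $h=n-k$ and $0<W<h$. If universal weights have total at least $W$, their weighted mean $c$ satisfies $E(J,V,c)\le(h/W)E(J,V,\mu_J)$ for all $J$ and $V$.

**Proof:** By Jensen's inequality and (1), every flat $F$ of dimension $r$ satisfies

$$W\operatorname{dist}(c,F)^2\le E^w(F)\le\sum_{i\in J}d_i(F)^2 .$$

Let $Q=E(J,V,\mu_J)$ and $z=(I-VV^T)(c-\mu_J)$. Take the flat parallel to $V$ through $\mu_J-tz$. We obtain

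$$W(1+t)^2\|z\|^2\le Q+ht^2\|z\|^2 .$$

The choice $t=W/(h-W)$ gives $h\|z\|^2\le Q(h-W)/W$. Hence $E(J,V,c)=Q+h\|z\|^2\le Qh/W$. ∎

For $W=n-s$, the flat used here is within $(2n+1)\max_i\|x_i\|$ of the origin. So the tolerance for flats gives the tolerance for the center, with polynomially many more bits.

### Proof of Theorem 3

Use tests over the cone $K_{m-1}$, and write $\|y\|_H^2=y^THy$. We show that some $u\in U$ satisfies, for all tests and for $\tau=6\Lambda$,

$$\sum_i(1-u_i)\|y_i\|_H^2\le3\sum_i\|y_i\|_{H-N_i}^2+\tau\operatorname{tr}H^\circ . \tag{4}$$

By the minimax theorem it suffices to find $u$ for each test separately. As in Varadarajan and Xiao (2012), we project onto an optimal solution. The algorithm does not need to know this solution.

Let $J_0$ attain $\Lambda$, and let $F_0$ be its PCA flat of dimension $r$. For $i\in J_0$, write $y_i=p_i+f_i$, where $p_i$ is the projection of $x_i$ on $F_0$ with a $1$ appended. The $p_i$ lie in a subspace $L$ of dimension $r+1$. The $f_i$ have last coordinate $0$, and

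$$\sum_{i\in J_0}\|f_i\|_H^2\le\Lambda\operatorname{tr}H^\circ .$$

Set $u_i=1$ outside $J_0$. For $i\in J_0$, let $u_i\le1$ be the least nonnegative number with $N_i\preceq u_iH$ as quadratic forms on $L$.

To bound the sum, factor out the kernel of the form $H$ on $L$ and choose a basis in which $H$ is the identity. There $u_i\le\operatorname{tr}N_i$ and $\sum_iN_i=kI$. Hence $\sum_{i\in J_0}u_i\le(r+1)k$, and $u\in U$.

For $i\in J_0$, the triangle inequality gives

$$\sqrt{1-u_i}\,\|y_i\|_H\le\|p_i\|_{H-N_i}+\|f_i\|_H\le\|y_i\|_{H-N_i}+2\|f_i\|_H .$$

Square, use $(a+2b)^2\le3a^2+6b^2$, and sum. This proves (4).

For each $\tau$, the largest violation of (4) can be minimized over $U$ as in Theorem 1. Bisection on $[0,6\sum_i\|x_i\|^2]$ finds, up to the tolerance, a value $\tau\le6\Lambda$ and a vector $u$ satisfying (4). Set $w=1-u$. A hyperplane with its $k$ farthest points gives a test with $\operatorname{tr}H^\circ=1$, and (4) then gives (2).

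Finally, let $z_i=v^T(x_i-\mu_J)$ and $Q=\sum_{i\in J}z_i^2$. By (2), $\sum_iw_iz_i^2\le3Q+6\Lambda$. Since $\sum_{i\in J}z_i=0$,

$$\sum_iw_iz_i=\sum_{i\notin J}w_iz_i-\sum_{i\in J}(1-w_i)z_i .$$

By the Cauchy–Schwarz inequality, the squares of the two terms are at most $k(3Q+6\Lambda)$ and $sQ$. Therefore

$$\Big(\sum_iw_iz_i\Big)^2\le2k\big((r+5)Q+6\Lambda\big).$$

Divide by $(\sum_iw_i)^2\ge(n-s)^2$, and use $Q\le n\,v^TC_Jv$ and $\Lambda\le n\lambda_{r+1}(C_J)$. ∎

### Proof of Theorem 4

We combine local search, as in Bhaskara, Mahabadi, and Vakilian (2023), with peeling, as in Agarwal, Har-Peled, and Yu (2008).

**Lemma 3.** In any finite family $Y$ of rational points, one can find in polynomial time a subfamily $T$ of at most $2(r+2)$ points such that

$$\operatorname{dist}(x,F)^2\le\sum_{y\in T}\operatorname{dist}(y,F)^2 \tag{5}$$

for all $x\in Y$ and all flats with $\dim F\le r$.

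**Proof:** Let $q=\min(r+1,\dim\operatorname{aff}Y)$. The cases $q=0$ and $|Y|\le2q+2$ are trivial. Let $\operatorname{vol}(T)$ be the sum of the squared $q$-dimensional volumes of all simplices with $q+1$ vertices in $T$. By the Cauchy–Binet formula, it equals $|T|/q!^2$ times the $q$th elementary symmetric function of the eigenvalues of the scatter matrix of $T$. So it can be computed in polynomial time.

Start with $|T|=2q+2$ and $\operatorname{vol}(T)>0$. Exchange one point whenever this multiplies $\operatorname{vol}(T)$ by more than $(2q+4)/(2q+3)$. All values have polynomial encoding length, so the number of exchanges is polynomial.

At the end, take $x\notin T$ and let $T'=T\cup\{x\}$. Each simplex omits $q+2$ points of $T'$. Hence

$$(q+2)\operatorname{vol}(T')=\sum_{y\in T'}\operatorname{vol}(T'\setminus\{y\})\le(2q+4)\operatorname{vol}(T).$$

Let $F$ be a flat of dimension $q-1$. If it contains $T'$, then (5) is trivial. Otherwise, add to $T'$ a set $Z$ of $q$ new points that span $F$. Choose $q+1$ points of $T'\cup Z$ with probability proportional to the squared volume of their simplex.

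This distribution is the limit, as $b\to\infty$, of sampling by Gram determinants after appending the bias $b$. The theorem of Borcea, Brändén, and Liggett therefore applies. It gives

$$\Pr(x\text{ chosen}\mid\text{all of }Z\text{ chosen})\le\Pr(x\text{ chosen})\le\Pr(x\text{ chosen}\mid\text{none of }Z\text{ chosen}).$$

The left side is $\operatorname{dist}(x,F)^2/\sum_{y\in T'}\operatorname{dist}(y,F)^2$. The right side is $1-\operatorname{vol}(T)/\operatorname{vol}(T')\le1/2$. This proves (5) in dimension $q-1$.

If $q=r+1$, smaller flats follow by averaging. The squared distance to such a flat is a fixed multiple of the average squared distance to the $r$-dimensional flats containing it.

If $q\le r$, we have covered all hyperplanes of $\operatorname{aff}Y$. Thus $g(x)^2\le\sum_{y\in T}g(y)^2$ for every affine function $g$, the constant case being trivial. The squared distance to any flat is a sum of such squares. ∎

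Apply Lemma 3 repeatedly to the remaining points, and list the layers $T_1,T_2,\dots$ in order. Let $D$ be the union of the first $k$ layers. Let $S$ be the $k$ points farthest from a flat $F$.

If $j$ points of $S$ lie outside $D$, then at least $j$ of these layers avoid $S$. Match each such point to its own layer. By (5),

$$\sum_{i\in S\setminus D}d_i(F)^2\le\sum_{i\in D\setminus S}d_i(F)^2 .$$

This is (1) for the deletion of $D$. Deleting more points preserves (1), and Lemma 2 gives the claim about the mean. ∎

### Proof of Theorem 5

Assume that the algorithm exists and that $\delta\le1$. We solve the following NP-complete form of Subset Sum. Given distinct integers $t_1,\dots,t_p$, a target $\sigma$, and $2\le\ell<p$, decide whether some $\ell$ of the integers sum to $\sigma$. The encoding follows Khachiyan (1995), and the pruning of a search tree follows Berman (1978).

Put $k=p-\ell$ and

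$$a_i=(1,t_i,\dots,t_i^{\ell-2},\ t_i^\ell-\sigma t_i^{\ell-1}).$$

For nonzero $\varphi\in\mathbb R^\ell$, the number $a_i^T\varphi$ is the value at $t_i$ of a nonzero polynomial of degree at most $\ell$. So it is nonzero for at least $k$ indices. Call $\varphi$ a *solution* if it is nonzero for exactly $k$ indices.

This happens precisely when the polynomial is a multiple of $\prod(t-t_i)$, taken over $\ell$ integers with sum $\sigma$. Every solution is thus a multiple of an integer vector with 1-norm at most $M=\prod_i(1+|t_i|)$.

We maintain a list of nonzero subspaces of $\mathbb R^\ell$, initially the whole space. If a solution exists, some listed subspace will always contain one. There are two operations, and after each we drop zero subspaces.

*Branching on $L$.* If at most $k$ of the $a_i$ are nonzero as functions on $L$, answer yes. Otherwise, take $k+1$ of the nonzero ones and replace $L$ by the subspaces $L\cap a_i^\perp$. Every solution in $L$ lies in one of them.

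*Pruning.* Let $\tau=k^{\lceil1/\delta\rceil}+2$, and take listed subspaces $L_1,\dots,L_\tau$. Let $L$ be their external direct sum, and define $r$ by $\dim L=r+2$. Then $k\le r^\delta$.

Each nonzero restriction of an $a_i$ to an $L_j$ defines a linear function $v$ on $L$ that vanishes on the other summands. These functions span the dual of $L$, so their number $n$ is at least $r+2$.

Choose $g\in L$ on which none of them vanishes. In any basis, one of the vectors $(1,z,\dots,z^{r+1})$ with integer $0\le z\le n(r+1)$ will do. The data points are the functions $v/v(g)$. They lie in the affine space $\{f:f(g)=1\}$, which we identify with $\mathbb R^{r+1}$ by rational coordinates.

The flats of dimension $r$ in this space have equations $f(\varphi)=0$, where $\varphi\in L$ is not a multiple of $g$. Such a flat has $E_k=0$ precisely when $\varphi$ has a single nonzero component and that component is a solution. No vector of this kind is a multiple of $g$, because $n>k$.

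Run the assumed algorithm. Its output $c$ satisfies $c(g)=1$, so it restricts to a nonzero function $c_j$ on some $L_j$. Replace $L_j$ by the kernel of $c_j$.

If one of $L_1,\dots,L_\tau$ contained a solution, then $c(\varphi)=0$ for some $\varphi$ as above. Its nonzero component lies either in another summand or in the kernel of $c_j$. In both cases a solution survives.

We must also keep the numbers short. Express $c_j$ in $\dim L_j$ coordinates of $\mathbb R^\ell$ that parametrize $L_j$, and apply the theorem of Frank and Tardos before taking the kernel. The new function is still nonzero, and it vanishes on the same solutions. Each listed subspace is then defined by fewer than $\ell$ equations whose length is bounded by a fixed polynomial.

Now prune while the list has at least $\tau$ members, then branch on every member, and repeat. Each round lowers the largest dimension, so there are at most $\ell$ rounds. The list has at most $\tau(k+1)$ members, and each pruning lowers their total dimension. If the list becomes empty, answer no. This decides Subset Sum in polynomial time. ∎
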